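# Agnostic tomography of tensor network states: soft filters, copy reuse, and relative error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, McHugh, and Strelchuk showed that a tensor network state (TNS) on a known graph can be learned to trace norm error $\epsilon$ from about $n^3d^{\mathrm{lc}}/\epsilon^4$ copies. Here $n$ is the number of qudits, $d$ is their dimension, and $\mathrm{lc}$ is the learning complexity of the graph. They also gave an agnostic learner, whose cost scales as $n^{13}/\epsilon^{12}$ at bounded contraction complexity. We improve both results with one algorithm. Given $\widetilde O(nd^{\mathrm{lc}}/(\alpha^2\epsilon))$ copies of an arbitrary mixed state, it returns a pure state whose infidelity is at most $1+\alpha$ times that of the best TNS, plus $\epsilon$. Its runtime is polynomial in this number of copies. For constant $\alpha$, the bound is optimal in the worst case up to logarithmic factors, even on noiseless inputs. Additive error $\epsilon$ costs $\widetilde O(nd^{\mathrm{lc}}/\epsilon^3)$ copies on every graph. For matrix product states of bond dimension $\chi$ it costs $\widetilde O(nd\chi^2/\epsilon^2)$ copies, and none of these four exponents can be lowered. The main tool is a procedure that learns how to compress a subsystem while leaving the surviving copies exactly independent, so that one pool of copies serves the whole network.

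## 1 Introduction

A tensor network describes a many-body state by small tensors placed on the vertices of a graph. When the graph can be taken apart along small cuts, such a state can be learned one piece at a time. The learner estimates the state of a small subsystem, compresses it, and moves on. This strategy was introduced for matrix product states (MPSs) in [CPF+10]. Caro, McHugh, and Strelchuk [CMS26] carried it over to tree tensor networks (TTNs) and to arbitrary known graphs.

A state prepared in a laboratory is rarely an exact TNS. Agnostic tomography therefore allows any input and asks for an output that is nearly as good as the best state in the model class. The known efficient algorithms pay a high price for this generality. Even for MPSs, the copy bounds of [LCH25] and [CMS26] grow as $n^7$ and $n^9$, although the class has only $O(n)$ parameters.

We show that almost all of this overhead can be removed, on every graph and without giving up computational efficiency.

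### 1.1 Overview of results

Let $\mathcal S_d(G,\chi)$ be the class of TNSs on $G=([n],E)$ with physical dimension $d$ and bond dimension at most $\chi$. Put

$$\mathrm{OPT}_{G,\chi}(\rho)=\sup_{\phi\in\mathcal S_d(G,\chi)}\langle\phi|\rho|\phi\rangle .$$

The learning complexity $\mathrm{lc}=\mathrm{lc}_{d,\chi}(G)$ is recalled in Section 2.2. As in [CMS26], a decomposition attaining the relevant graph parameter is part of the input. All algorithms succeed with probability at least $1-\delta$. In our upper bounds, $\widetilde O$ hides only a factor $\log(2n)\log(2n/\delta)$.

**Tomography with relative error.** Our main result covers the realisable and agnostic problems together.

**Theorem 1.1 (Relative-error TNS tomography (informal)).** *Let $\alpha,\epsilon\in(0,1]$. From*

$$\widetilde O\!\left(\frac{n\,d^{\mathrm{lc}}}{\alpha^2\epsilon}\right)$$

*copies of an arbitrary $n$-qudit state $\rho$, one can find a pure state $\hat\psi$ with*

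$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le(1+\alpha)\bigl(1-\mathrm{OPT}_{G,\chi}(\rho)\bigr)+\epsilon. \tag{1.1}$$

*The runtime is polynomial in $n$, $d^{\mathrm{lc}}$, $1/\alpha$, $1/\epsilon$, and $\log(1/\delta)$.*

The formal statements are Theorem 4.7 and Corollary 4.8. The output is an explicit tree-shaped network. Like the output in [CMS26], it may lie outside $\mathcal S_d(G,\chi)$.

Taking $\alpha=1$ improves the direct tomography theorem of [CMS26, Theorem 1.6]. Taking $\alpha=\epsilon$ improves their agnostic theorem [CMS26, Theorem 1.7], and it needs no promise of the form $\mathrm{OPT}\ge\vartheta$. The table compares the copy bounds, for $\epsilon\le\vartheta$ and without logarithmic factors.

| Task and graph | [CMS26] | This paper |
|---|---|---|
| Realisable, trace norm error $\epsilon$, any graph | $n^3d^{\mathrm{lc}}/\epsilon^4$ | $nd^{\mathrm{lc}}/\epsilon^2$ |
| Additive error $\epsilon$, contraction complexity $c$ | $n^{13}d^4\chi^{6c}/(\vartheta\epsilon^{12})$ | $nd^2\chi^{3c}/\epsilon^3$ |
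| Additive error $\epsilon$, tree of degree $\Delta$ | $2^{O(\Delta)}n^{4\Delta+1}(d\chi)^{2\Delta}/(\vartheta\epsilon^{4\Delta})$ | $nd\chi^{\Delta}/\epsilon^3$ |
| Additive error $\epsilon$, path | $n^9d^4\chi^4/(\vartheta\epsilon^8)$ | $nd\chi^2/\epsilon^2$ |

**Optimal dependence on the accuracy.** The last row comes from a sharper bound for linear orderings, also proved in Corollary 4.8.

**Theorem 1.2 (Tomography from cutwidth (informal)).** *If $G$ has cutwidth $\mathrm{cw}$, then $\widetilde O(nd\chi^{2\mathrm{cw}}/(\alpha\epsilon))$ copies, and time polynomial in this number, suffice for (1.1). In particular, MPSs can be learned agnostically to additive error $\epsilon$ from $\widetilde O(nd\chi^2/\epsilon^2)$ copies, with output bond dimension $O(\chi/\epsilon)$.*

Proposition 4.10 records the corresponding lower bounds. For constant $\alpha$, Theorem 1.1 is tight up to logarithmic factors on disjoint unions of cliques, and Theorem 1.2 is tight up to logarithmic factors on paths. Additive error $\epsilon$ requires $\Omega(1/\epsilon^2)$ copies on every graph.

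**Proper learning.** The same measurements determine the overlap of $\rho$ with every TNS at once (Corollary 4.9).

**Theorem 1.3 (Reducing the copy cost of proper learners (informal)).** *Any proper agnostic learner for $\mathcal S_d(G,\chi)$ with additive error $\epsilon$ can be converted, with polynomial overhead in time, into one with error $3\epsilon$ that uses $\widetilde O(nd^{\mathrm{lc}}/\epsilon^6)$ copies. For MPSs, $\widetilde O(nd\chi^2/\epsilon^4)$ copies suffice.*

### 1.2 Technical overview

**Soft filters.** We compress a subsystem by postselecting on a contraction $C$, which need not be a projection. If the subsystem has state $\sigma$, the discarded part is described by $\sigma^{1/2}(I-C^\dagger C)\sigma^{1/2}$. Against reference states of Schmidt rank $r$, the achievable fidelity drops by at most $r$ times the *operator norm* of this matrix. A filter that shrinks the top $\Lambda$ eigenvalues uniformly makes this norm at most about $1/\Lambda$ times the *trace*. The traces add up to the total rejection probability, which is at most the final infidelity. Registers of dimension $\Lambda=O(r/\alpha)$ therefore give relative error $\alpha$, however many steps there are.

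**Crude estimates suffice.** Suppose that $N$ copies are available and the subsystem has dimension $m$. To build the filter we only need to know $\sigma$ within a constant factor in the semidefinite order, plus an additive term of order $m/N$. This is why the statistical error decays as $1/N$.

**Reusing copies.** Spending $N$ fresh copies at every step would cost an extra factor of $n$. We keep one pool of copies instead. Given an upper estimate $M\succeq N\sigma$, we withdraw copies using a measurement effect of order $mM^{-1}$. The withdrawn copies suffice to halve the additive error in $M$. The withdrawal is itself a filter, whose discarded part has operator norm only $O(m/N)$. After $O(\log n)$ rounds, the estimate is good enough. Because the size of the pool is Poisson distributed, the remaining copies are exactly independent of everything that was measured.

### 1.3 Related work

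**Learning tensor network states.** Improper agnostic learning of MPSs is due to Bakshi et al. [BBK+25]. Lin, Chia, and Hung [LCH25] obtained logarithmic circuit depth with $n^7\chi^{12}/\epsilon^{12}$ copies up to logarithms, as quoted in [CMS26]. Learning sequences, learning complexity, and the rank invariant in Lemma 3.1 come from [CMS26]. Cedillo Vayson de Pradenne and Cotler [CC26] gave proper agnostic learners for MPSs and bounded-degree TTNs, which call the learner of [BBK+25] repeatedly. Cohen [Coh26] studies the different problem of recovering an unknown tree.

**Shrinkage.** Uniform shrinkage of squared singular values is the idea behind Liberty's Frequent Directions sketch [Lib13]. It was applied to tensor networks in [CC26]. That paper compresses an *explicitly given vector* to bond dimension $O(\chi/\alpha)$, with squared error within a factor $1+\alpha$ of optimal. Earlier bounds of this kind grew with $n$ [MWZ22]. Section 3 adapts the telescoping argument of [CC26] to mixed states and to filters built from crude estimates. The principal new step is the procedure of Section 4.2, which learns and applies such filters on a single pool of copies of an unknown state.

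**Local estimation.** Our local measurement is the random purification channel [TWZ25, PSTW25] followed by a form of Hayashi's measurement [Hay98]. The resulting estimate is of the relative-error type proved in [PSTW26, Theorem 1.3]. We derive the Poisson version that we need. Refining an estimate scale by scale is an established idea, used in private covariance estimation [KLSU19] and in tomography [FO24].

### 1.4 Discussion and outlook

The learner keeps all the copies in its pool in quantum memory. The algorithms of [CMS26] only need to store the subsystem currently being measured, so our saving in copies has a cost in hardware.

For constant $\alpha$, our results determine the worst-case copy complexity up to logarithmic factors. For additive error, two gaps remain. On graphs of bounded learning complexity, with $d$ fixed, Corollary 4.8 gives both $\widetilde O(n/\epsilon^3)$ and $\mathrm{poly}(n)/\epsilon^2$ copies, but not $\widetilde O(n/\epsilon^2)$. On paths, our lower bound is roughly $nd\chi^2/\epsilon+1/\epsilon^2$, so we do not show that the product $nd\chi^2/\epsilon^2$ is necessary.

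**Question 1.4 (Joint dependence on size and accuracy).** Can a polynomial-time learner reach additive error $\epsilon$ with $\widetilde O(n/\epsilon^2)$ copies on every graph of bounded learning complexity? Can it do better on paths?

## 2 Definitions and notation

### 2.1 Tensor network notation

Throughout, $d\ge2$, and $\mathcal H_S$ is the Hilbert space of the qudits in $S\subseteq[n]$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the semidefinite order.

A unit vector belongs to $\mathcal S_d(G,\chi)$ if it is the contraction of one tensor per vertex, with a physical index of range $d$ at each vertex and a shared index of range at most $\chi$ on each edge. Let $\mathrm{cut}(S)$ be the set of edges with exactly one endpoint in $S$. The cutwidth $\mathrm{cw}$ is the least $c$ such that, in some vertex ordering, every prefix $S$ has $|\mathrm{cut}(S)|\le c$.

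Let $\mathrm{rk}_\phi(S)$ be the Schmidt rank of $\phi$ between $S$ and its complement. Summing over the indices on a cut shows that

$$\mathrm{rk}_\phi(S)\le\chi^{|\mathrm{cut}(S)|}\qquad\text{for }\phi\in\mathcal S_d(G,\chi). \tag{2.1}$$

The support of a bipartite state lies in the tensor product of the supports of its marginals. Hence, for disjoint $S$ and $S'$,

$$\mathrm{rk}_\phi(S\cup S')\le\mathrm{rk}_\phi(S)\,\mathrm{rk}_\phi(S'). \tag{2.2}$$

### 2.2 Learning sequences and their size

**Definition 2.1 (Learning sequence [CMS26]).** A learning sequence $\mathcal L=(S_i,I_i,F_i)_{i=1}^L$ consists of a tree on the steps $[L]$, rooted at $L$, in which step $i$ has children $I_i\subseteq[i-1]$. The fresh sets $F_i$ are disjoint, possibly empty, and cover $[n]$. Each set $S_i=F_i\cup\bigcup_{j\in I_i}S_j$ is required to be nonempty.

If $j<i$, then either $j$ is a descendant of $i$, or $S_j\cap S_i=\emptyset$. With $q_i=\lceil|\mathrm{cut}(S_i)|\log_d\chi\rceil$, the learning complexity is

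$$\mathrm{lc}_{d,\chi}(G)=\min_{\mathcal L}\max_i\Bigl(|F_i|+q_i+\sum_{j\in I_i}q_j\Bigr).$$

Steps with one child and no fresh vertex can be deleted, so the minimum is attained with $L\le2n-1$.

Our learner uses only Schmidt rank bounds, so we state its guarantee in those terms.

**Definition 2.2 (Ranked sequence).** A ranked sequence $(\mathcal L,r)$ is a learning sequence together with positive integers $r_1,\dots,r_L$, where $r_L=1$. Its class $\mathcal S(\mathcal L,r)$ consists of the unit vectors $\phi$ with $\mathrm{rk}_\phi(S_i)\le r_i$ for all $i$. Its *size* is

$$P=\sum_{i=1}^LP_i,\qquad P_i=r_i\,d^{|F_i|}\prod_{j\in I_i}r_j .$$

We write $\mathrm{OPT}(\rho)$ for the maximum of $\langle\phi|\rho|\phi\rangle$ over $\mathcal S(\mathcal L,r)$.

By (2.1), the ranks $r_i=\chi^{|\mathrm{cut}(S_i)|}$ give a class containing $\mathcal S_d(G,\chi)$. For a sequence attaining the learning complexity with $L\le 2n-1$, they satisfy

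$$P_i\le d^{\mathrm{lc}},\qquad P\le2nd^{\mathrm{lc}}. \tag{2.3}$$

A step will cost one factor $O(1/\alpha)$ per child. The next two lemmas reduce the number of children.

**Lemma 2.3 (Reduction to two children).** *A ranked sequence of length $L$ and size $P$ can be transformed efficiently into one of length at most $2L$ and size at most $6P$, with at most two children per step. The new class contains the old one.*

*Proof.* Consider a step $i$ with children $j_1,\dots,j_b$, where $b\ge3$ and $r_{j_1}\le\dots\le r_{j_b}$. Put

$$U_t=S_{j_1}\cup\dots\cup S_{j_t},\qquad x_t=r_{j_1}\cdots r_{j_t},\qquad y_t=\min\{x_t,P_i/x_t\}.$$

The complement of $U_t$ is the union of $[n]\setminus S_i$, the set $F_i$, and the sets of the remaining children. Applying (2.2) on each side gives $\mathrm{rk}_\phi(U_t)\le y_t$ for every $\phi$ in the class. Note that $y_1=r_{j_1}$.

For $2\le t<b$, insert a step with set $U_t$, rank $y_t$, no fresh vertices, and children $U_{t-1}$ and $S_{j_t}$. Give step $i$ the children $U_{b-1}$ and $S_{j_b}$. This does not increase its size. The inserted step $U_t$ has size

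$$y_{t-1}r_{j_t}y_t\le\min\bigl\{x_t^2,\;P_i,\;(P_i/x_{t-1})^2\bigr\}.$$

If $r_{j_t}=1$, this size is $1$. For all other $t$ we have $x_t\ge2x_{t-1}$. By summing geometric series, those with $x_t^2\le P_i$ contribute at most $4P_i/3$, and so do those with $x_{t-1}^2\ge P_i$. At most one index remains, and it contributes at most $P_i$.

Step $i$ is thus replaced by steps of total size at most $5P_i+|I_i|$. The claim follows from $\sum_i|I_i|<L\le P$. ∎

The second reduction is the standard heavy-child ordering, used for TTNs in [CC26].

**Lemma 2.4 (Reduction to a path).** *If $P_i\le D$ for all $i$, there is an efficiently computable vertex ordering in which every prefix $S$ satisfies $\mathrm{rk}_\phi(S)\le D^{1+\log_2n}$ for all $\phi\in\mathcal S(\mathcal L,r)$.*

*Proof.* Order each $S_i$ recursively, listing the sets of its children from largest to smallest and then $F_i$. Consider a prefix ending at $v\in F_i$. It is a disjoint union of blocks, one for each step on the path from the root to $i$.

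The block of a proper ancestor $a$ consists of the child sets listed before the one containing $v$. The block of $i$ consists of its child sets and part of $F_i$. By (2.2), each block has rank at most $D$. The block of $a$ is empty unless the child containing $v$ has at most $|S_a|/2$ vertices, which happens at most $\log_2n$ times. Apply (2.2) once more. ∎

## 3 Soft filters for tensor network compression

A *filter* is a linear map $C$ with $C^\dagger C\preceq I$. Physically, it is the accepting Kraus operator of a two-outcome measurement. For $\omega\succeq0$ on its domain, define

$$\eta(C,\omega)=\bigl\|\omega^{1/2}(I-C^\dagger C)\omega^{1/2}\bigr\|,\qquad \nu(C,\omega)=\operatorname{tr}\bigl[(I-C^\dagger C)\omega\bigr].$$

Both quantities scale linearly with $\omega$. We will repeatedly use the identity $\|\omega^{1/2}D\omega^{1/2}\|=\|D^{1/2}\omega D^{1/2}\|$ for $D\succeq0$.

### 3.1 Filtering along a learning sequence

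Fix a ranked sequence. For $i<L$, let $\mathcal R_i=\mathbb C^{\Lambda_i}$ be a residual register. The active space at step $i\le L$ is

$$\mathcal A_i=\mathcal H_{F_i}\otimes\bigotimes_{j\in I_i}\mathcal R_j,\qquad m_i=\dim\mathcal A_i .$$

Let $C_i:\mathcal A_i\to\mathcal R_i$ be filters for $i<L$, extended by the identity on the other registers. Put $K_0=I$, $K_i=C_iK_{i-1}$, and $K=K_{L-1}$. Then $K$ maps $\mathcal H_{[n]}$ into $\mathcal A_L$. Given a state $\rho$, let $\sigma_i$ be the marginal of $K_{i-1}\rho K_{i-1}^\dagger$ on $\mathcal A_i$. In particular, $\sigma_L=K\rho K^\dagger$.

**Lemma 3.1 (Rank invariant).** *For $\phi\in\mathcal S(\mathcal L,r)$, the vector $K_{i-1}\phi$ has Schmidt rank at most $r_i$ between $\mathcal A_i$ and the other registers.*

*Proof.* The filters of the proper descendants of $i$ compose to a map $\mathcal H_{S_i}\to\mathcal A_i$. Every other earlier step has its set disjoint from $S_i$. Thus $K_{i-1}$ is a tensor product across this cut, and it cannot increase the Schmidt rank. ∎

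**Proposition 3.2 (Fidelity lost by filtering).** *Let $\Gamma=\sum_{i<L}r_i\,\eta(C_i,\sigma_i)$. Every $\phi\in\mathcal S(\mathcal L,r)$ satisfies*

$$\bigl\|\rho^{1/2}(I-K^\dagger K)\phi\bigr\|^2\le\Gamma\,\bigl(1-\|K\phi\|^2\bigr). \tag{3.1}$$

*Moreover,*

$$\mathrm{OPT}(\rho)\le\|\sigma_L\|+\Gamma,\qquad \sum_{i<L}\nu(C_i,\sigma_i)=1-\operatorname{tr}\sigma_L. \tag{3.2}$$

*Proof.* Put $D_i=I-C_i^\dagger C_i$ and $\zeta_i=D_i^{1/2}K_{i-1}\phi$. The telescoping identity $I-K^\dagger K=\sum_{i<L}K_{i-1}^\dagger D_iK_{i-1}$ gives

$$(I-K^\dagger K)\phi=\sum_{i<L}K_{i-1}^\dagger D_i^{1/2}\zeta_i,\qquad\sum_{i<L}\|\zeta_i\|^2=1-\|K\phi\|^2 .$$

Since $D_i$ acts on $\mathcal A_i$, Lemma 3.1 provides a projector $\Pi_i$ on $\mathcal A_i$, of rank at most $r_i$, with $|\zeta_i\rangle\langle\zeta_i|\preceq\|\zeta_i\|^2\,\Pi_i\otimes I$. Therefore

$$\bigl\|\rho^{1/2}K_{i-1}^\dagger D_i^{1/2}\zeta_i\bigr\|^2\le\|\zeta_i\|^2\operatorname{tr}\bigl[\Pi_iD_i^{1/2}\sigma_iD_i^{1/2}\bigr]\le\|\zeta_i\|^2\,r_i\,\eta(C_i,\sigma_i).$$

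The triangle inequality and Cauchy–Schwarz give (3.1).

Next, $\|\rho^{1/2}K^\dagger\|^2=\|\sigma_L\|$. A second use of Cauchy–Schwarz yields

$$\|\rho^{1/2}\phi\|\le\sqrt{\|\sigma_L\|}\,\|K\phi\|+\sqrt{\Gamma}\sqrt{1-\|K\phi\|^2}\le\sqrt{\|\sigma_L\|+\Gamma}.$$

This proves the first part of (3.2). The second part holds because $\nu(C_i,\sigma_i)$ is the decrease in trace caused by $C_i$. ∎

### 3.2 Shrinking from a crude estimate

Let $M\succ0$ act on $\mathbb C^m$, with eigenvalues $\mu_1\ge\dots\ge\mu_m$ and orthonormal eigenvectors $e_j$. Put $\theta=\mu_{\Lambda+1}$ if $m>\Lambda$, and $\theta=0$ otherwise. Define a filter into $\mathbb C^\Lambda$ by

$$\mathrm{Shrink}(M,\Lambda)=\sum_{j\le\min\{\Lambda,m\}}\sqrt{1-\theta/\mu_j}\;|j\rangle\langle e_j| .$$

**Lemma 3.3 (Robust shrinkage).** *Suppose that $0\preceq\omega\preceq M\preceq6\omega+hI$, where $h\ge0$. Then $J=\mathrm{Shrink}(M,\Lambda)$ satisfies*

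$$\eta(J,\omega)\le\frac{6\,\nu(J,\omega)}{\Lambda+1}+h .$$

*Proof.* If $m\le\Lambda$, then $J$ is an isometry and the left side is zero. Otherwise,

$$D:=I-J^\dagger J=\sum_j\min\{1,\theta/\mu_j\}\,|e_j\rangle\langle e_j| .$$

Hence $\eta(J,\omega)\le\|D^{1/2}MD^{1/2}\|=\theta$. On the other hand, $\langle e_j|\omega|e_j\rangle\ge(\mu_j-h)/6$, so

$$\nu(J,\omega)\ge\sum_{j\le\Lambda+1}\frac{\theta}{\mu_j}\cdot\frac{\mu_j-h}{6}\ge\frac{(\Lambda+1)(\theta-h)}{6}.$$

Rearranging bounds $\theta$ as required. ∎

## 4 Tensor network state tomography

Section 4.1 sets up the local measurements. Section 4.2 learns one filter, and Section 4.3 assembles the full learner. Applications and lower bounds follow in Sections 4.4 and 4.5. As in [CMS26], linear algebra on an $m\times m$ matrix is counted as taking time $\mathrm{poly}(m)$.

### 4.1 Auxiliary lemmas on Poisson samples

**Definition 4.1 (Poisson sample).** For $\omega\succeq0$ of arbitrary trace, let

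$$\mathrm{Poi}(\omega)=e^{-\operatorname{tr}\omega}\bigoplus_{k\ge0}\frac{\omega^{\otimes k}}{k!}.$$

This is a list of copies of $\omega/\operatorname{tr}\omega$ whose length is Poisson distributed with mean $\operatorname{tr}\omega$.

Tracing out the same subsystem of every copy gives the Poisson sample of the marginal. The next lemma is the quantum form of Poisson thinning.

**Lemma 4.2 (Splitting).** *Let $A^\dagger A+B^\dagger B=I$. Apply the measurement with Kraus operators $A,B$ to each copy in $\mathrm{Poi}(\omega)$, sort the copies into two lists by outcome, and forget how the lists were interleaved. The resulting state is $\mathrm{Poi}(A\omega A^\dagger)\otimes\mathrm{Poi}(B\omega B^\dagger)$.*

*Proof.* The term $(A\omega A^\dagger)^{\otimes a}\otimes(B\omega B^\dagger)^{\otimes b}$ has coefficient $e^{-\operatorname{tr}\omega}\binom{a+b}{a}/(a+b)!=e^{-\operatorname{tr}\omega}/(a!\,b!)$. The traces of $A\omega A^\dagger$ and $B\omega B^\dagger$ sum to $\operatorname{tr}\omega$. ∎

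In particular, applying a filter $C$ and dropping the rejected copies turns $\mathrm{Poi}(\omega)$ into $\mathrm{Poi}(C\omega C^\dagger)$.

We use two external results. The first is the *random purification channel* ([TWZ25], stated in [PSTW25, Theorem 1.1]). For all $k$ and $m$, there is a channel that maps $\tau^{\otimes k}$, for every state $\tau$ on $\mathbb C^m$, to $\mathbb E\,|x\rangle\langle x|^{\otimes k}$. Here $x\in\mathbb C^m\otimes\mathbb C^m$ is the vectorisation of $\tau^{1/2}U$, with $U$ Haar random. The channel can be implemented to diamond distance $\xi$ in time $\mathrm{poly}(k,\log m,\log(1/\xi))$.

The second is a Gaussian matrix bound. Call a matrix *standard Gaussian* if its entries are independent with density $\pi^{-1}e^{-|w|^2}$ on $\mathbb C$. A $k\times k$ standard Gaussian matrix $W$ satisfies $\Pr[\|W\|>2\sqrt{2k}+\sqrt\ell]\le e^{-\ell}$. This follows from Gaussian concentration and the bound $2\sqrt k$ on the expected norm of a real Gaussian matrix [DS01]. Consequently,

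$$\Pr\bigl[(\|W\|+1)^2>17(k+\ell)\bigr]\le e^{-\ell}. \tag{4.1}$$

**Lemma 4.3 (Gaussian measurement).** *There is a measurement whose outcome on $\mathrm{Poi}(\omega)$, for every $\omega\succeq0$ on $\mathbb C^m$, is distributed as $X+W$. Here $X=\omega^{1/2}U$ with $U$ Haar random, and $W$ is an independent $m\times m$ standard Gaussian matrix.*

*Proof.* Apply the random purification channel. The state becomes $\mathbb E_U\,\mathrm{Poi}(|x\rangle\langle x|)$, where $x\in\mathbb C^{D}$ is the vectorisation of $X$ and $D=m^2$.

When there are $k$ copies, they lie in the symmetric subspace. Rewrite this subspace in its occupation basis $|k_1,\dots,k_D\rangle$, using $D$ counters of dimension $k+1$. In this basis,

$$x^{\otimes k}=\sum_{k_1+\dots+k_D=k}\sqrt{\frac{k!}{k_1!\cdots k_D!}}\;x_1^{k_1}\cdots x_D^{k_D}\,|k_1,\dots,k_D\rangle .$$

Measure each counter with the heterodyne POVM $\pi^{-1}|c_w\rangle\langle c_w|\,d^2w$, where $|c_w\rangle=e^{-|w|^2/2}\sum_{j\le k}w^j|j\rangle/\sqrt{j!}$. By the multinomial theorem, for $y\in\mathbb C^D$,

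$$\langle c_{y_1}\otimes\dots\otimes c_{y_D}|x^{\otimes k}\rangle=e^{-\|y\|^2/2}\langle y|x\rangle^k/\sqrt{k!}.$$

Summing over $k$, the density of the outcome $y$ given $x$ is

$$\pi^{-D}e^{-\|y\|^2-\|x\|^2}\sum_{k\ge0}\frac{|\langle y|x\rangle|^{2k}}{(k!)^2}=\int_0^{2\pi}\pi^{-D}e^{-\|y-e^{\mathrm i\varphi}x\|^2}\,\frac{d\varphi}{2\pi}.$$

The random phase is absorbed into $U$. ∎

**Finite precision and upper estimates.** Fix $\ell\ge1$ and put $z=17(m+\ell)$. In all applications, $\operatorname{tr}\omega\le N$ for a known $N$. Call a use of the measurement *good* if $(\|W\|+1)^2\le z$. By (4.1), this has probability at least $1-e^{-\ell}$.

We round each entry of the outcome to a square grid of spacing $1/m$, and report zero if its modulus exceeds $\sqrt N+\sqrt z$. The latter never happens in a good call. A good call therefore returns

$$Y=X+Z,\qquad XX^\dagger=\omega,\qquad\|Z-W\|\le1,\qquad\|Z\|^2\le z. \tag{4.2}$$

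The rounded measurement is efficient. To convert counters with total $k$ into copies, prepare $\sum_a\sqrt{k_a/k}\,|a\rangle$ in a new register, decrement counter $a$, and repeat. Running this circuit backwards gives the change of basis above. Each counter then undergoes a POVM with polynomially many outcomes on $k+1$ dimensions. The total time for implementation error $\xi$ is $\mathrm{poly}(k,m,N,\ell,\log(1/\xi))$.

Let $\mathrm{Upper}$ be the routine that makes this measurement and returns $\hat\omega=2YY^\dagger+2zI$. Apply the inequality $(A+B)(A+B)^\dagger\preceq2AA^\dagger+2BB^\dagger$ to $X=Y-Z$ and to $Y=X+Z$. In a good call this gives

$$\omega\preceq\hat\omega\preceq4\omega+6zI. \tag{4.3}$$

At the root we need a nearly optimal eigenvector, with no assumption on the spectral gap.

**Lemma 4.4 (Top direction with relative error).** *Let $\sigma\succeq0$ act on $\mathbb C^m$, with $\operatorname{tr}\sigma\le1$ and $\lambda=\|\sigma\|$. Measure $\mathrm{Poi}(N\sigma)$, and let $u$ be a top left singular vector of the outcome $Y$. With probability at least $1-2e^{-\ell}$, the call is good and, for every $\beta>0$,*

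$$\lambda-\langle u|\sigma|u\rangle\le\beta(1-\lambda)+\frac{16z+7000\,\ell/\beta}{N}.$$

*Proof.* Assume $\lambda>0$, since otherwise the inequality is trivial. Condition on $X$, and choose bases in which $X=\mathrm{diag}(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m\ge0$. The matrix $W$ remains standard Gaussian. We have $s_1^2=N\lambda$ and $\sum_js_j^2\le N$.

Let $H=\{j:s_j>s_1/2\}$ and $k=|H|$, so that $ks_1^2\le4N$. Let $Z_H$ be the $H\times H$ block of $Z$. By (4.1), except with probability $2e^{-\ell}$, the call is good and $\|Z_H\|^2\le17(k+\ell)$. We work on this event.

Choose a unit vector $v$ with $u^\dagger Yv=\|Y\|$, and put $g=s_1-\operatorname{Re}u^\dagger Xv\ge0$. Since $\|Y\|\ge\operatorname{Re}Y_{11}$,

$$g\le\operatorname{Re}\bigl(u^\dagger Zv-Z_{11}\bigr). \tag{4.4}$$

Write $u',v'$ for the components of $u,v$ outside $H$.

Suppose first that $k\ge2$. From $\operatorname{Re}u^\dagger Xv\le\sum_js_j(|u_j|^2+|v_j|^2)/2$ we get $\|u'\|^2+\|v'\|^2\le4g/s_1$. Then (4.4) gives

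$$g\le2\|Z_H\|+\|Z\|\bigl(\|u'\|+\|v'\|\bigr)\le2\|Z_H\|+\sqrt{8zg/s_1}.$$

Suppose next that $k=1$, and put $a=\operatorname{Re}\bar u_1v_1$. Cauchy–Schwarz gives $\|u'\|\|v'\|\le1-a$, and hence $g\ge s_1(1-a)/2$. The matrix $vu^\dagger-|1\rangle\langle1|$ has rank at most two and squared Frobenius norm $2(1-a)$. Its trace norm is therefore at most $\sqrt{8g/s_1}$, and (4.4) gives $g\le\sqrt{8zg/s_1}$.

In both cases, use $\sqrt{8zg/s_1}\le g/2+4z/s_1$. Since $s_1-g\le\|X^\dagger u\|\le s_1$, we obtain

$$N\bigl(\lambda-\langle u|\sigma|u\rangle\bigr)=s_1^2-\|X^\dagger u\|^2\le2s_1g\le16z+8s_1\|Z_H\|\,\mathbf 1_{k\ge2}.$$

If $k\ge2$, then $\lambda+\lambda/4\le1$, so $1-\lambda\ge1/5$. Also, $s_1^2\|Z_H\|^2\le17(4N+\ell N)\le85\ell N$. Thus

$$\frac{8s_1\|Z_H\|}{N}\le74\sqrt{\frac\ell N}\le\frac\beta5+\frac{7000\,\ell}{\beta N}\le\beta(1-\lambda)+\frac{7000\,\ell}{\beta N}.\qquad∎$$

### 4.2 Learning a filter while keeping the copies

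Let $\tau\succeq0$ act on $\mathcal A\otimes\mathcal B$, where $\dim\mathcal A=m$, and put $\omega=\operatorname{tr}_{\mathcal B}\tau$. The following routine receives a pool of copies and a much smaller pilot sample. All its operations, including the calls to $\mathrm{Upper}$, act only on the registers $\mathcal A$.

**Algorithm 1: Compress**

**Input:** A pool $\mathrm{Poi}(\tau)$, an independent pilot $\mathrm{Poi}(\tau/L)$, and parameters $L,\Lambda,\ell$.

**Output:** A filter $C:\mathcal A\to\mathbb C^\Lambda$ and the filtered pool.

1. Set $z=17(m+\ell)$, $T=\lceil\log_2L\rceil$, $V_0=I$, and $h_t=48z\,2^{T-t}$ for $0\le t\le T$.
2. Set $M_0=L\cdot\mathrm{Upper}(\text{pilot})+h_0I$.
3. For $t=0,\dots,T-1$:
   - Set $B_t=24z\,M_t^{-1}$ and $V_{t+1}=(V_t^2-B_t)^{1/2}$.
   - Measure each copy in the pool with Kraus operators $B_t^{1/2}V_t^{-1}$ (withdraw) and $V_{t+1}V_t^{-1}$ (keep).
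   - Set $M_{t+1}=B_t^{-1/2}\,\mathrm{Upper}(\text{withdrawn copies})\,B_t^{-1/2}+h_{t+1}I$.
4. Apply $J=\mathrm{Shrink}(V_TM_TV_T,\Lambda)$ to the pool, and return $C=JV_T$.

The *transcript* is the list of outcomes of the Gaussian measurements. It determines all the matrices above. It does not include the number of copies in the pool.

**Proposition 4.5 (Correctness of Compress).** *Algorithm 1 is well defined. Conditioned on any transcript, the final pool is exactly $\mathrm{Poi}(C\tau C^\dagger)$. If all $T+1$ calls are good, then*

$$\eta(C,\omega)\le\frac{6\,\nu(C,\omega)}{\Lambda+1}+24(T+4)z. \tag{4.5}$$

*Proof.* For every transcript, $M_t\succeq h_tI$, so $B_t\preceq2^{t-T-1}I$. Hence

$$\tfrac12I\preceq V_t^2=I-\sum_{s<t}B_s\preceq I .$$

The two Kraus operators in round $t$ form a measurement, because $V_t^{-1}(B_t+V_{t+1}^2)V_t^{-1}=I$.

Suppose that, given the transcript so far, the pool before round $t$ is $\mathrm{Poi}(V_t\tau V_t)$. By Lemma 4.2, the withdrawn and kept copies are in the product state

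$$\mathrm{Poi}\bigl(B_t^{1/2}\tau B_t^{1/2}\bigr)\otimes\mathrm{Poi}\bigl(V_{t+1}\tau V_{t+1}\bigr).$$

Conditioning on a measurement of the first factor does not change the second. Induction, followed by the filter $J$, proves the claim about the final pool.

Now assume that all calls are good. We claim that

$$\omega\preceq M_t\preceq6\omega+2h_tI\qquad(0\le t\le T). \tag{4.6}$$

For $t=0$, (4.3) gives $\omega\preceq M_0\preceq4\omega+(6zL+h_0)I$, and $6zL\le h_0$. For the induction step, apply (4.3) to $B_t^{1/2}\omega B_t^{1/2}$ and conjugate by $B_t^{-1/2}$. Since $6zB_t^{-1}=M_t/4$ and $h_t=2h_{t+1}$,

$$\omega\preceq M_{t+1}\preceq4\omega+\tfrac14M_t+h_{t+1}I\preceq\tfrac{11}{2}\omega+2h_{t+1}I .$$

This proves (4.6).

The lower bound in (4.6) controls the cost of each withdrawal:

$$\|\omega^{1/2}B_t\omega^{1/2}\|=24z\,\|M_t^{-1/2}\omega M_t^{-1/2}\|\le24z .$$

Put $\omega'=V_T\omega V_T$. From the decomposition

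$$I-C^\dagger C=\sum_{t<T}B_t+V_T(I-J^\dagger J)V_T$$

we obtain $\eta(C,\omega)\le24Tz+\eta(J,\omega')$ and $\nu(C,\omega)\ge\nu(J,\omega')$. Finally, (4.6) gives $\omega'\preceq V_TM_TV_T\preceq6\omega'+96zI$. Lemma 3.3 with $h=96z$ now yields (4.5). ∎

### 4.3 The agnostic learner

Given a ranked sequence, $\alpha,\epsilon\in(0,1]$, and $\delta\in(0,1)$, set

$$\beta=\frac\alpha3,\qquad\Lambda_i=\Bigl\lfloor\frac{18r_i}{\alpha}\Bigr\rfloor,\qquad\ell=\ln\frac{8L^2}{\delta},\qquad z_i=17(m_i+\ell),\qquad T=\lceil\log_2L\rceil .$$

Let $N$ be the least positive integer for which

$$\gamma:=\frac{24(T+4)}{N}\sum_{i<L}r_iz_i\le\frac\epsilon4,\qquad\gamma':=\frac{16z_L+7000\,\ell/\beta}{N}\le\frac\epsilon2. \tag{4.7}$$

**Algorithm 2: LearnTNSFromPool**

**Input:** A ranked sequence, copies of $\rho$, and parameters $\alpha,\epsilon,\delta$.

**Output:** A tensor network for a pure state $\hat\psi$.

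1. Draw a pool $\mathrm{Poi}(N\rho)$.
2. For $i=1,\dots,L-1$:
   - Draw a fresh sample $\mathrm{Poi}(N\rho/L)$, and pass it through $C_1,\dots,C_{i-1}$ to obtain a pilot.
   - Run Compress on $\mathcal A_i$ with the pool, this pilot, and $\Lambda=\Lambda_i$. Call the resulting filter $C_i$.
3. Apply the Gaussian measurement to the remaining pool. Let $u$ be a top left singular vector of the outcome $Y$.
4. With $K=C_{L-1}\cdots C_1$, return $\hat\psi=K^\dagger u/\|K^\dagger u\|$. If $K^\dagger u=0$, return $|0^n\rangle$.

The vector $K^\dagger u$ is a network on the tree of steps, with tensors $C_i^\dagger$ and $u$ and bond dimensions $\Lambda_i$. A sweep of QR decompositions from the leaves to the root normalises it and gives a preparation circuit.

**Proposition 4.6 (Correctness of the learner).** *With probability at least $1-\delta/4$, all calls are good, the quantity $\Gamma$ of Proposition 3.2 is at most $\beta+\gamma$, and*

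$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le(1+\alpha)\bigl(1-\mathrm{OPT}(\rho)\bigr)+\epsilon. \tag{4.8}$$

*Proof.* Condition on the transcript before step $i$. By Proposition 4.5 and induction, the pool is $\mathrm{Poi}(\tau)$ with $\tau=NK_{i-1}\rho K_{i-1}^\dagger$. The pilot is an independent sample $\mathrm{Poi}(\tau/L)$. Thus Compress receives the required input, with $\omega=N\sigma_i$, and the final pool is $\mathrm{Poi}(N\sigma_L)$.

Given the past, each call inside Compress fails to be good with probability at most $e^{-\ell}$. The conclusion of Lemma 4.4 fails with probability at most $2e^{-\ell}$. The total failure probability is at most

$$\bigl((L-1)(T+1)+2\bigr)e^{-\ell}\le2L^2e^{-\ell}=\delta/4 .$$

Assume that no failure occurs, and put $\lambda=\|\sigma_L\|$.

Multiply (4.5) by $r_i/N$ and sum over $i<L$. Since $6r_i/(\Lambda_i+1)\le\beta$, the second part of (3.2) gives

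$$\Gamma\le\beta\,(1-\operatorname{tr}\sigma_L)+\gamma\le\beta(1-\lambda)+\gamma .$$

The first part of (3.2) then gives

$$(1-\beta)(1-\lambda)\le1-\mathrm{OPT}(\rho)+\gamma .$$

Because $\|K^\dagger u\|\le1$, we have $\langle\hat\psi|\rho|\hat\psi\rangle\ge\langle u|\sigma_L|u\rangle$. By Lemma 4.4,

$$1-\langle\hat\psi|\rho|\hat\psi\rangle\le(1+\beta)(1-\lambda)+\gamma'\le\frac{1+\beta}{1-\beta}\bigl(1-\mathrm{OPT}(\rho)+\gamma\bigr)+\gamma' .$$

Finally, $(1+\beta)/(1-\beta)\le1+\alpha\le2$ and $2\gamma+\gamma'\le\epsilon$. ∎

**Theorem 4.7 (Relative-error tomography from a ranked sequence).** *Let $(\mathcal L,r)$ have length $L$, size $P$, and at most $b\in\{1,2\}$ children per step. For every state $\rho$, a pure state satisfying (4.8) can be found with probability at least $1-\delta$ from*

$$O\!\left(\frac{\log(2L)}{\epsilon}\Bigl(\frac{P}{\alpha^{b}}+\log\frac{2L}{\delta}\sum_{i=1}^Lr_i\Bigr)+\frac{\log(2L/\delta)}{\alpha\epsilon}\right)\;\le\;O\!\left(\frac{P\log(2L)\log(2L/\delta)}{\alpha^{b}\,\epsilon}\right)$$

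*copies. The output has bond dimensions at most $18r_i/\alpha$. The quantum and classical runtimes are polynomial in $P$, $1/\alpha$, $1/\epsilon$, and $\log(1/\delta)$.*

*Proof.* We have $r_im_i\le(18/\alpha)^bP_i$ and $r_i\le P_i$. By (4.7), $N$ therefore obeys the stated bounds.

The number of copies drawn by Algorithm 2 is Poisson distributed with mean at most $2N$. By the Chernoff bound, it exceeds $4N$ with probability at most $(e/4)^{2N}\le\delta/4$. We abort if it does.

There are $O(L\log(2L))$ Gaussian measurements, each on at most $4N$ copies of a space of dimension at most $(18/\alpha)^bP$. They are efficient by the discussion after Lemma 4.3. Every other quantum operation either moves copies or is a two-outcome measurement on one such space. Implement all operations with total error at most $\delta/4$. Since $n,L\le P$, the runtime is as claimed. Proposition 4.6 and a union bound complete the proof. ∎

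### 4.4 Applications

**Corollary 4.8 (Graph-dependent bounds).** *Each of the following numbers of copies suffices for (1.1), with runtime polynomial in that number.*

1. *For every graph: $\widetilde O\bigl(nd^{\mathrm{lc}}/(\alpha^2\epsilon)\bigr)$.*
2. *For a connected graph of contraction complexity $c$: $\widetilde O\bigl(nd^2\chi^{3c}/(\alpha^2\epsilon)\bigr)$.*
3. *For a tree: $\widetilde O\bigl(\sum_vd\chi^{\deg(v)}/(\alpha^2\epsilon)\bigr)$.*
4. *For every graph: $\widetilde O\bigl(nd\chi^{2\mathrm{cw}}/(\alpha\epsilon)\bigr)$. The output is an MPS of bond dimension at most $18\chi^{\mathrm{cw}}/\alpha$.*
5. *For every graph: $\widetilde O\bigl(nd\,(2n)^{2\,\mathrm{lc}\log_2d}/(\alpha\epsilon)\bigr)$.*

*Proof.* In each case we give a ranked sequence of length $O(n)$ whose class contains $\mathcal S_d(G,\chi)$. Then (4.8) implies (1.1).

For item 1, use (2.3). For item 2, assume $n\ge2$. By [CMS26, Section 4.5.3], a contraction sequence of complexity $c$ gives a learning sequence with $L\le n-1$, $|F_i|+|I_i|=2$, and $|\mathrm{cut}(S_i)|\le c$. Hence $P_i\le d^2\chi^{3c}$. For item 3, take one step for each rooted subtree. The step at $v$ has size $d\chi^{\deg(v)}$. In these three cases, apply Lemma 2.3 and then Theorem 4.7 with $b=2$.

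For the last two items, let the sets $S_i$ be the prefixes of a vertex ordering. If all their ranks are at most $r$, then $P\le ndr^2$ and $b=1$. An ordering of optimal cutwidth gives $r=\chi^{\mathrm{cw}}$. Lemma 2.4 with $D=d^{\mathrm{lc}}$ gives $r\le(2n)^{\mathrm{lc}\log_2d}$. ∎

For additive error $\epsilon$, replace both $\alpha$ and $\epsilon$ by $\epsilon/2$. For trace norm error $\epsilon$ on a realisable input, take $\alpha=1$ and replace $\epsilon$ by $\epsilon^2/4$. This proves Theorems 1.1 and 1.2 and the last column of the table.

We turn to Theorem 1.3. Replacing $\rho$ by an explicit low-rank operator with nearly the same overlaps is also the first stage of [CC26]. Here a single run of the learner produces such an operator.

**Corollary 4.9 (Simultaneous overlap estimation and proper learning).** *In the setting of Theorem 4.7, let $\xi\in(0,1]$. From $O\bigl(P\log(2L)\log(2L/\delta)/\xi^{2b+2}\bigr)$ copies, one can compute in polynomial time an operator $\tilde\rho\succeq0$ such that, with probability at least $1-\delta$, we have $\operatorname{tr}\tilde\rho\le1$ and*

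$$\bigl|\langle\phi|(\rho-\tilde\rho)|\phi\rangle\bigr|\le\xi\qquad\text{for all }\phi\in\mathcal S(\mathcal L,r).$$

*On this event, any proper agnostic learner with additive error $\xi$ for a subclass of $\mathcal S(\mathcal L,r)$ yields one with error $3\xi$ that uses no further copies of $\rho$.*

*Proof.* Run Algorithm 2 with $\alpha=\epsilon=\xi^2/16$, and assume the event of Proposition 4.6. Then $\Gamma\le\xi^2/16$, and $4z_L/N\le\xi^2/16$ by (4.7).

The last outcome is $Y=X+Z$, with $XX^\dagger=N\sigma_L$ and $\|Z\|\le\sqrt{z_L}$. Form $Y'$ by replacing each singular value $s$ of $Y$ with $\max\{s-\sqrt{z_L},0\}$, and put

$$\tilde\rho=K^\dagger Y'Y'^\dagger K/N .$$

By Weyl's inequality, the singular values of $Y'$ are at most those of $X$. Hence $\operatorname{tr}\tilde\rho\le1$. We also have $\|Y'-X\|\le2\sqrt{z_L}$ and $\|\rho^{1/2}K^\dagger K\phi\|=\|X^\dagger K\phi\|/\sqrt N$. Together with (3.1), these give

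$$\Bigl|\sqrt{\langle\phi|\rho|\phi\rangle}-\sqrt{\langle\phi|\tilde\rho|\phi\rangle}\Bigr|\le\sqrt\Gamma+2\sqrt{z_L/N}\le\xi/2 .$$

Both square roots are at most one, which proves the first claim.

The state $\tilde\rho+(1-\operatorname{tr}\tilde\rho)I/d^n$ is a mixture of the maximally mixed state and at most $m_L$ explicit tree networks. It can therefore be prepared in polynomial time. Run the proper learner on copies of it. The identity term shifts all overlaps by the same amount, so the output is within $3\xi$ of optimal for $\rho$. ∎

With the sequences of Corollary 4.8, this proves Theorem 1.3. For example, [CC26, Theorem 2.1] gives a proper agnostic MPS learner whose runtime is polynomial in $n$ for fixed $d,\chi,\epsilon$. Corollary 4.9 brings its copy complexity to $\widetilde O(nd\chi^2/\epsilon^4)$.

### 4.5 Lower bounds

The following bounds use standard arguments. The first is the symmetric-subspace moment method for pure-state estimation (see [Hay98, Har13]), applied to a product of blocks. We include them to show how close the upper bounds are to optimal.

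**Proposition 4.10 (Lower bounds).** *Let $\epsilon\le1/48$, and require success probability at least $2/3$.*

1. *For all $1\le q\le n$, there is a graph $G$ with $\mathrm{lc}_{d,d}(G)\le q$ for which learning states in $\mathcal S_d(G,d)$ to infidelity $\epsilon$ needs $\Omega(nd^q/(q\epsilon))$ copies.*
2. *If $\chi=d^p$ and $n\ge2p+1$, then learning MPSs of bond dimension $\chi$ to infidelity $\epsilon$ needs $\Omega(nd\chi^2/((2p+1)\epsilon))$ copies.*
3. *On every graph, agnostic learning to additive error $\epsilon$ needs $\Omega(1/\epsilon^2)$ copies.*

*Proof.* For item 1, take $t=\lfloor n/q\rfloor$ disjoint cliques on $q$ vertices, and leave the other vertices isolated. One step per component, followed by a root, shows that $\mathrm{lc}\le q$. The class contains every product of $t$ states on $q$ qudits, since one vertex of each clique can hold the full amplitude tensor. For item 2, the same products occur with blocks of $q=2p+1$ consecutive qudits. In both cases, fix the leftover qudits to $|0\rangle$.

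Put $M=d^q$, and choose the $t$ block states independently from the Haar measure. Let $\Pi_j$ project onto the symmetric subspace of $(\mathbb C^M)^{\otimes j}$, which has dimension $D_j=\binom{j+M-1}{j}$. Their product $\psi$ satisfies

$$\mathbb E\,|\psi\rangle\langle\psi|^{\otimes(N+s)}=\frac{\Pi_{N+s}^{\otimes t}}{D_{N+s}^t}\preceq\frac{\Pi_N^{\otimes t}\otimes I}{D_{N+s}^t}.$$

Pair this inequality with the learner's POVM on $N$ copies, tensored with $s$ copies of its output. The fidelity $F$ of the output then satisfies

$$\tfrac23(1-\epsilon)^s\le\mathbb E F^s\le\Bigl(\frac{D_N}{D_{N+s}}\Bigr)^t\le\exp\Bigl(-\frac{st(M-1)}{N+s+M-1}\Bigr).$$

Take $s=\lceil1/(4\epsilon)\rceil$ and $x=t(M-1)\ge1$. Taking logarithms gives $x/(N+s+M-1)\le3\epsilon$. Since $M\le2x$,

$$N\ge\frac{x}{3\epsilon}-\frac1{4\epsilon}-M\ge\frac{x}{24\epsilon}.$$

This proves items 1 and 2.

For item 3, let the first qudit of $\rho_\pm$ be in the state $(\tfrac12\pm2\epsilon)|0\rangle\langle0|+(\tfrac12\mp2\epsilon)|1\rangle\langle1|$, and let all others be in $|0\rangle$. Both optima equal $\tfrac12+2\epsilon$. Since $\rho_++\rho_-\preceq I$, no output has overlap at least $\tfrac12+\epsilon$ with both states. A learner therefore distinguishes coins of bias $\tfrac12\pm2\epsilon$, which takes $\Omega(1/\epsilon^2)$ samples. ∎
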